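# Asymmetry Decides When Predict-Then-Optimize Can Be Beaten in Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting a parameter estimate before optimizing can raise the expected reward of predict-then-optimize (PTO) by order $n^{-2}$. We ask when this gain can be obtained with no added risk: the adjusted reward should first-order stochastically dominate that of PTO at every parameter value and every sample size. For a Gaussian estimate of a positive parameter and a scale-invariant reward, we prove that this is possible if and only if every underestimate costs at least as much as an equal overestimate. Otherwise, every dominating policy gains an exponentially small amount. We construct a single adjustment that dominates PTO for linear, log-linear, power-law, logit and constant-elasticity demand, under a nonparametric class of noise laws. Its asymptotic gain is optimal among dominating policies in the Gaussian scale-invariant setting. For linear demand with Gaussian noise, exact dominance persists when the intercept, slope and variance are all unknown.

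## 1 Introduction

A decision-maker who follows PTO fits a model and then acts as if the fit were correct. Take a firm facing demand $(a-\theta p)^+$ with unknown price sensitivity $\theta>0$. Acting on a value $t>0$, it charges $a/(2t)$ and earns the *surrogate reward*

$$R_\theta(t)=\Big(\frac{a^2}{2t}-\frac{a^2\theta}{4t^2}\Big)^+ . \tag{1}$$

Reporting $\theta/2$ forfeits all revenue, while reporting $3\theta/2$ forfeits a ninth of it.

Albert, Biggs, Chen and Wang [1] turned this asymmetry into an improvement. Let $\hat\theta$ have variance $\sigma^2$ of order $1/n$, and suppose $C=\theta R_\theta'''(\theta)/R_\theta''(\theta)$ is constant. They replace $\hat\theta$ by $\hat\theta+k\sigma^2/\hat\theta$ with $k=(2-C)/2$, and show that the expected reward rises by order $n^{-2}$.

That guarantee is asymptotic, although the method is meant for small samples. It also concerns only the mean, although a firm that prices a new product sees one dataset and one outcome. We ask whether an adjustment can improve the whole distribution of the reward at every $n$. Every decision-maker who prefers more reward to less would then prefer it, whatever their attitude to risk.

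Our contributions are:

1. **Dominance.** We give explicit adjustments that dominate PTO in distribution and keep a gain of order $n^{-2}$. They use neither the demand curve nor the exact noise law (Theorem 1).
2. **Characterization.** Asymmetry is necessary as well as sufficient, even when all randomized and end-to-end policies are allowed (Theorem 2).
3. **Optimality.** We find the largest gain compatible with dominance. For linear demand it is $3/4$ of the gain in [1], and for log-linear demand it is $8/9$ (Theorem 3).
4. **Unknown nuisance parameters.** Exact dominance survives an unknown variance and an unknown intercept (Theorems 4 and 5).

### 1.1 Related Work

The closest work is [1]. Its full version notes that the plug-in construction no longer gives a universal improvement with several unknown parameters. Operational data analytics [8] gives finite-sample improvements in the mean under homogeneity conditions. Lam [13] shows that a broad class of methods cannot improve the limiting regret distribution of empirical optimization. Lam and Wang [14] show that, without side information, perturbations of it give at most second-order gains. Our rules are consistent with both results, since they leave the limiting distribution unchanged.

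Comparing estimators by stochastic dominance goes back to Hwang [10], and Manski and Tetenov [15] develop the criterion for general decisions. Brown and Hwang [4] prove that the usual estimator of an unrestricted normal mean with identity covariance cannot be improved in this sense under Euclidean error. For a nonnegative mean, improved estimators are known for a given loss [7, 11]. We seek one rule for a class of losses and all utilities, with a polynomial gain far from the boundary.

Corrections to a noisy denominator also appear in instrumental variables, in Fuller's higher-order corrections [9] and the unbiased estimator of Andrews and Armstrong [2]. The latter compare dispersions numerically, and we borrow the orthogonalization they use for Theorem 5. Our converse results start from the reduction to monotone rules of [12] and [3].

## 2 A Framework for Adjustment in Distribution

### 2.1 Setup and Assumptions

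**Assumption 1** *For each $\theta>0$, the reward $R_\theta$ is nonnegative and continuous on $(0,\infty)$, nondecreasing on $(0,\theta]$, and nonincreasing on $[\theta,\infty)$. For $t\le0$, $R_\theta(t)=0$.*

The last clause says that a nonpositive estimated sensitivity leads PTO to price itself out of the market. For (1), this is what PTO does on any price range $[0,p_{\max}]$ with $p_{\max}\ge a/\theta$. Giving PTO a different fallback on this event changes the probabilities below by at most $P(\hat\theta\le0)$.

**Assumption 2** *The error $\hat\theta-\theta$ has an even density $f$. On $[0,\infty)$, $f$ is nonincreasing and $f(z)e^{z^2/(2\sigma^2)}$ is nondecreasing, for a known $\sigma>0$.*

This includes $N(0,v)$ for every $v\ge\sigma^2$.

A *policy* $\delta$ is a possibly randomized statistic used in place of $\hat\theta$. It **dominates PTO in distribution** if

$$P_\theta\big(R_\theta(\delta)\ge x\big)\ \ge\ P_\theta\big(R_\theta(\hat\theta)\ge x\big)\qquad\text{for all }x\text{ and all }\theta>0 .$$

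Its *gain* is $\Delta(\theta)=\mathbb E R_\theta(\delta)-\mathbb E R_\theta(\hat\theta)$. Dominance alone is easy to get by changing the action only when $\hat\theta\le0$, but under Gaussian noise this gains exponentially little. The problem is to combine dominance with a gain of order $\sigma^4$, that is, $n^{-2}$.

Let $\ell(u)=u-1-\log u$. We call the reward

- **asymmetric** if $R_\theta(\theta-z)\le R_\theta(\theta+z)$ for all $\theta,z>0$;
- **strongly asymmetric** if $R_\theta(t_1)\le R_\theta(t_2)$ whenever $0<t_1<\theta<t_2$ and $\ell(t_1/\theta)=\ell(t_2/\theta)$.

The second property implies the first, because $\ell(1-z)>\ell(1+z)$ for $0<z<1$. For a smooth reward with $R_\theta''(\theta)<0$, expansion at $\theta$ shows that they imply $C\le0$ and $C\le-2$, respectively.

**Proposition 1 (Examples)**

*(a) The reward is strongly asymmetric for demand $(a-\theta p)_+^\gamma$ with $\gamma>0$, for $e^{a-\theta p}$, and for $1/(1+e^{\theta p-a})$. The same holds for profit under demand $p^{-1-\theta}$ with a positive unit cost.*

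*(b) Suppose regression errors are independent, with even unimodal densities $f_i$ such that $\log f_i(x)+x^2/(2\tau^2)$ is convex. Then an estimator with error $\sum_i c_i\epsilon_i$, such as least squares, satisfies Assumption 2 with $\sigma^2=\tau^2\sum_i c_i^2$.*

Part (b) covers Gaussian, logistic and Student errors, which need not be identically distributed. All proofs are in the appendix.

### 2.2 The Universal Adjustments

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The Mills ratio is

$$M(t)=\Phi(-t)/\phi(t)=\int_0^\infty e^{-ut-u^2/2}\,du .$$

Define decreasing bijections $g_1,g_2$ of $(0,\infty)$ by

$$\int_0^{g_1(t)}e^{-u^2/2}\,du=M(t),\qquad \int_{g_2(t)}^\infty\frac{du}{e^{u^2/2}-1}=t. \tag{2}$$

For $k=1,2$ and $y\in\mathbb R$, let $\pi_k(y)$ be the unique $t>0$ with

$$t-\sigma g_k(t/\sigma)=y .$$

For large $y/\sigma$, we have $\pi_k(y)\approx y+k\sigma^2/y$.

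**Theorem 1 (Dominance at Every Sample Size)** *Suppose Assumptions 1 and 2 hold. Then $\pi_1(\hat\theta)$ dominates PTO in distribution for every asymmetric reward, and $\pi_2(\hat\theta)$ does so for every strongly asymmetric reward.*

Under Gaussian noise, $\pi_2$ inflates the estimate as much as it can without lowering its density at the true value. The proof then shows that the Gaussian case implies the result for every law in Assumption 2.

To measure the improvement, let $v=\operatorname{Var}\hat\theta$ and define the normalized gain

$$\Gamma(\theta)=\frac{\theta^2\,\Delta(\theta)}{v^2\,|R_\theta''(\theta)|}.$$

The plug-in rule of [1] has $\Gamma\to(2-C)^2/8$.

**Proposition 2 (Size of the Gain)** *Fix $\theta$. Let $R_\theta$ satisfy Assumption 1 and be three times continuously differentiable near $\theta$, with $R_\theta''(\theta)<0$. Suppose $\hat\theta$ is unbiased, $v\to0$, $\mathbb E|\hat\theta-\theta|^5=O(v^{5/2})$, and $\sigma^2/v\to\lambda\in(0,1]$. Then $\pi_k$ has*

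$$\Gamma(\theta)\to k\lambda(2-C-k\lambda)/2 .$$

For $\lambda=1$, the limits are $(1-C)/2$ for $\pi_1$ and $-C$ for $\pi_2$.

### 2.3 Necessity and Optimality

In this subsection $\hat\theta\sim N(\theta,\sigma^2)$ with $\sigma$ known, and a policy is any randomized function of $\hat\theta$. In the Gaussian regression behind (1), $\hat\theta$ is sufficient and every positive price is optimal for some $t$. This class therefore covers every way of pricing from the data.

A *scale reward* satisfies Assumption 1 and has the form $R_\theta(t)=h(\theta)r(t/\theta)$. Here $h>0$, and $r$ is three times continuously differentiable near $1$ with $r''(1)<0$. Then $C=r'''(1)/r''(1)$ is constant. The three pricing models of [1] are of this form.

**Theorem 2 (Asymmetry Is Necessary and Sufficient)** *Let $R$ be a scale reward.*

*(a) If $R$ is asymmetric, then $\pi_1$ dominates PTO in distribution for every $\sigma$, and $\Gamma(\theta)\to(1-C)/2>0$ as $\sigma\to0$.*

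*(b) If $R$ is not asymmetric, there are $c_1,c_2>0$, depending only on $r$, such that every policy that dominates PTO in distribution satisfies*

$$\Delta(\theta)\le c_1R_\theta(\theta)\,e^{-c_2\theta^2/\sigma^2}\qquad\text{for all }\theta>0 .$$

Asymptotic improvement in the mean needs only the local condition $C\ne2$. Improvement in distribution depends on the entire reward curve. A violation of asymmetry at one pair of points, however far from the optimum, rules out every polynomial gain.

**Theorem 3 (Optimality)** *Let $R$ be a strongly asymmetric scale reward, and let $\delta$ dominate PTO in distribution.*

*(a) For all $0<t\le\theta$, we have $P_\theta(\delta\le t)\ge P_\theta(\pi_2(\hat\theta)\le t)$.*

*(b) For $\theta_1<\theta_2$, the normalized gain of $\delta$ satisfies*

$$\inf_{\theta_1\le\theta\le\theta_2}\Gamma(\theta)\le -C+\frac{2}{\log(\theta_2/\theta_1)}+o(1)$$

*as $\theta_1/\sigma\to\infty$, uniformly over $\theta_2$ and over all such policies.*

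By (a), $\pi_2$ minimizes the chance of overpricing by any given amount among all dominating policies, at every $\theta$ and $\sigma$. By (b), its constant $-C$ cannot be uniformly improved.

Since $(2-C)^2/8>-C$ when $C<-2$, the larger gain in [1] necessarily worsens some quantile of the reward. Dominance retains the fraction $-8C/(2-C)^2$ of that gain. This is $3/4$ for linear demand ($C=-6$) and $8/9$ for log-linear demand ($C=-4$).

### 2.4 Data-Driven Adjustments

**Unknown variance.** Let $\hat\theta\sim N(\theta,\sigma^2)$ and $S^2\sim\sigma^2\chi^2_\nu$ be independent, with $\nu\ge2$ and $\sigma$ unknown. In a regression, $S$ is $\sqrt\nu$ times the reported standard error. For $0<\psi<\pi/2$, put

$$\xi(\psi)=(1-\cos^\nu\psi)^{1/\nu}\int_\psi^{\pi/2}\frac{\cos^{\nu-1}w}{(1-\cos^\nu w)^{1+1/\nu}}\,dw. \tag{3}$$

Define

$$\delta_\nu=\hat\theta+S\tan\psi,\qquad\text{where }\psi\text{ solves }\quad\frac{\xi(\psi)}{\cos\psi}-\tan\psi=\frac{\hat\theta}{S}. \tag{4}$$

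The left side of the last equation decreases from $+\infty$ to $-\infty$, so bisection finds $\psi$.

**Theorem 4 (Unknown Variance)** *For every $\nu\ge2$, every $\sigma>0$, and every strongly asymmetric reward satisfying Assumption 1, $\delta_\nu$ dominates PTO in distribution. If the reward is smooth as in Proposition 2, then*

$$\Gamma(\theta)=-C\,\frac{\nu}{\nu+2}+o(1)\qquad\text{as }\sigma\to0,\text{ uniformly in }\nu .$$

**Unknown intercept.** Now let demand be linear, with $a>0$ also unknown. Suppose $(\hat a,\hat\theta)$ is normal with mean $(a,\theta)$ and a nonsingular covariance known up to scale, and that $S$ is independent of the pair. Set

$$\bar p=\operatorname{Cov}(\hat a,\hat\theta)/\operatorname{Var}\hat\theta,\qquad W=\hat a-\bar p\,\hat\theta .$$

In simple regression, $\bar p$ and $W$ are the average price and the average demand.

Revenue at price $p$ is $(p(a-\theta p))^+$. When $\hat\theta>0$, PTO charges $\hat a/(2\hat\theta)=\bar p/2+W/(2\hat\theta)$. Otherwise its fitted revenue is convex, so it picks an endpoint of $[0,p_{\max}]$ and earns zero, as before.

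**Theorem 5 (All Parameters Unknown)** *For every design with $\nu\ge2$ and all $a,\theta,\sigma>0$, the revenue from the price*

$$\frac{\bar p}{2}+\frac{W}{2\delta_\nu}$$

*first-order stochastically dominates the revenue from PTO. If $\sigma\to0$ with $a,\theta$ fixed, $\bar p$ bounded and $\operatorname{Var}W=O(\sigma^2)$, the expected gain is*

$$\frac{\nu}{\nu+2}\cdot\frac{\sigma^2\big[\operatorname{Var}W+3(a/\theta-\bar p)^2\sigma^2\big]}{\theta^3}+o(\sigma^4).$$

Clipping the price to $[0,p_{\max}]$ does not change its revenue. The theorem also covers personalized pricing in a normal linear model where $a$ and $\theta$ are linear in any number of customer features. It then holds for each customer separately, so expected total revenue improves too.

These results concern one price per decision. We do not treat cross-price effects or skewed noise.

## 3 Numerical Illustration

**Setup.** Take model (1) with three observations and unknown Gaussian variance, so $\nu=2$. Then $\xi=\cos^2\psi/(2\sin\psi)$, and (4) becomes

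$$\delta_2=\tfrac12\Big(\hat\theta+\sqrt{\hat\theta^2+2S^2}\Big).$$

In units with $\sigma=1$, we have $\delta_2>t$ exactly when $S^2/2>t(t-\hat\theta)$. Since $S^2/2$ is standard exponential,

$$P(\delta_2>t)-P(\hat\theta>t)=\int_0^\infty\phi(t-u-\theta)e^{-ut}\,du=M(\theta)\phi(t-\theta)\qquad(t>0).$$

**Results.** This identity gives the following probabilities without simulation.

| Revenue | PTO, $\theta/\sigma=2$ | Adjusted | PTO, $\theta/\sigma=4$ | Adjusted |
|---|---|---|---|---|
| Positive | 0.841 | 0.943 | 0.977 | 0.990 |
| At least 75% of optimum | 0.725 | 0.837 | 0.909 | 0.948 |
| At least 96% of optimum | 0.322 | 0.333 | 0.589 | 0.607 |

At $\theta/\sigma=4$, repairing only the nonpositive estimates could raise each probability by about $0.00003$ at most.

## Appendix: Proofs

Write $Y=\hat\theta$ and $z=t-\theta$. Unless stated otherwise, we rescale so that $\sigma=1$.

For $x>0$, a nonempty level set $I=\{R_\theta\ge x\}$ is an interval with endpoints $0\le\alpha\le\theta\le\beta\le\infty$. Asymmetry gives $\beta-\theta\ge\theta-\alpha$. Strong asymmetry gives $\ell(\beta/\theta)\ge\ell(\alpha/\theta)$, where $\ell(0)=\ell(\infty)=\infty$.

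If $\delta>\max(Y,0)$ has a density, put

$$J(t)=P(Y\le t<\delta)=P(Y\le t)-P(\delta\le t).$$

Then

$$P(\delta\in I)-P(Y\in I)=J(\alpha)-J(\beta). \tag{5}$$

This is nonnegative when $\beta=\infty$, so only finite $\beta$ needs attention.

### A.1 Proof of Proposition 1

**(a)** In each model, $\{R_\theta>0\}$ is a half-line. It suffices to find $\omega>0$ with $tR_\theta'/R_\theta\ge\omega(\theta-t)$ there, because then $\log R_\theta(t)+\omega\theta\,\ell(t/\theta)$ is nondecreasing.

For power-law, log-linear and constant-elasticity demand, $R_\theta(t)$ is proportional to

$$\frac1t\Big(1-\frac{\theta}{(1+\gamma)t}\Big)_+^\gamma,\qquad \frac{e^{-\theta/t}}{t},\qquad \frac{t^\theta}{(1+t)^{1+\theta}} .$$

So $tR_\theta'/R_\theta$ equals $\theta-t$ times, respectively,

$$\frac{1+\gamma}{(1+\gamma)t-\theta},\qquad\frac1t,\qquad\frac1{1+t}.$$

Each factor is positive and decreasing. Take $\omega$ to be its value at $\theta$.

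For logit demand, the price is $u_0/t$, where $u_0=1+e^{a-u_0}$. With $x=u_0(\theta-t)/t$,

$$\frac{tR_\theta'}{R_\theta}=\frac{u_0+x}{1+(u_0-1)e^{-x}}-1\ \ge\ x\ \ge\ \frac{u_0}{\theta}(\theta-t).$$

The first inequality is trivial for $x\le-1$ and otherwise follows from $e^{-x}\le1/(1+x)$.

**(b)** Convolutions of even unimodal densities are even and unimodal (Wintner's theorem [6]). Suppose $f_i(x)e^{x^2/(2v_i)}$ is log-convex for $i=1,2$, and put $\lambda=v_1/(v_1+v_2)$. For each $s$, the function

$$x\mapsto f_1(\lambda x+s)\,f_2((1-\lambda)x-s)\,e^{x^2/(2(v_1+v_2))}$$

is log-convex. Integrals of log-convex functions are log-convex [5], so $(f_1*f_2)(x)e^{x^2/(2(v_1+v_2))}$ is log-convex. Being even, it is nondecreasing on $[0,\infty)$. Apply this repeatedly with $v_i=c_i^2\tau^2$, omitting zero coefficients. ∎

### A.2 Proof of Theorem 1

The following lemma also underlies Theorems 4 and 5.

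**Lemma 1** *Let $Y\sim N(\theta,1)$, and let $\delta>\max(Y,0)$ have a density. Suppose that for $t>0$,*

$$J(t)=\phi(z)\int_0^\infty e^{uz}B_t(u)\,du,\qquad -J'(t)=z\phi(z)\int_0^\infty e^{uz}A_t(u)\,du. \tag{6}$$

*Here $A_t,B_t$ are positive on a common interval, vanish elsewhere, and have all exponential moments. Suppose further that*

*(i) $A_t(u)/B_t(u)$ is nondecreasing in $u$;*

*(ii) $t\int A_t$ is nondecreasing in $t$, and $\int B_t$ is nonincreasing in $t$.*

*Then for some $\kappa>0$, the function $H=-J'/J$ satisfies*

$$zH(t)\ge0,\qquad tH(t)\ge\kappa z\qquad(t>0). \tag{7}$$

*Moreover, (5) is nonnegative for every strongly asymmetric reward.*

*Proof.* Let $K(t,\zeta)=\int e^{u\zeta}A_t\big/\int e^{u\zeta}B_t$, so that $H(t)=zK(t,z)$. The function $K$ is the mean of $A_t/B_t$ under an exponential tilt of $B_t$, so by (i) it is nondecreasing in $\zeta$. By (ii), $tK(t,0)$ is nondecreasing in $t$.

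Put $\kappa=\theta K(\theta,0)$. Then $tK(t,z)\ge\kappa$ when $z>0$, and $tK(t,z)\le\kappa$ when $z<0$. This proves (7).

The derivative of $\theta\ell(t/\theta)$ is $z/t$, so (7) makes $J(t)e^{\kappa\theta\ell(t/\theta)}$ nonincreasing. Hence $\ell(\beta/\theta)\ge\ell(\alpha/\theta)$ implies $J(\alpha)\ge J(\beta)$. ∎

**The rule $\pi_2$ under Gaussian noise.** By (2), $1-g_2'=e^{g_2^2/2}$. The density of $\pi_2(Y)$ is therefore

$$\phi(z-g_2(t))\,(1-g_2'(t))=\phi(z)e^{zg_2(t)}.$$

So (6) holds with $A_t=\mathbf 1\{u<g_2(t)\}$ and $B_t=e^{-u^2/2}A_t$. Condition (i) is clear, and $\int B_t$ decreases because $g_2$ does.

Let $T(g)=\int_g^\infty du/(e^{u^2/2}-1)$. Then

$$gT(g)=\int_1^\infty\frac{g^2\,dw}{e^{g^2w^2/2}-1}$$

decreases in $g$ and tends to $2$ as $g\to0$. Hence $tg_2(t)$ increases to $2$. This gives (ii), and Lemma 1 applies.

**The rule $\pi_1$ under Gaussian noise.** Here

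$$\frac{J(t)}{\phi(z)}-M(\theta)=\int_0^\infty e^{uz}\big(\mathbf 1\{u<g_1(t)\}-e^{-ut}\big)e^{-u^2/2}\,du .$$

Without the factor $e^{uz}$, the integral is zero by (2). The bracket is first positive and then negative, so the integral has the sign of $-z$.

Thus $J(t)\ge M(\theta)\phi(z)$ for $0<t\le\theta$, and the reverse holds for $t\ge\theta$. At $t=0$ there is equality, since $J(0)=\Phi(-\theta)$. If $\beta-\theta\ge\theta-\alpha$, it follows that

$$J(\alpha)\ge M(\theta)\phi(\theta-\alpha)\ge M(\theta)\phi(\beta-\theta)\ge J(\beta).$$

**General noise.** Let $g=g_k$, with $g(0)=\infty$. Put $z_1=\theta-\alpha$ and $z_2=\beta-\theta$, so that $0\le z_1\le z_2$. Since $f$ is even, (5) equals

$$D(f)=\int_{z_1}^{z_1+g(\alpha)}f-\int_{z_2-g(\beta)}^{z_2}f .$$

If $z_2-g(\beta)\ge z_1$, then $D(f)\ge0$, because $f$ is nonincreasing on $[0,\infty)$ and $g(\alpha)\ge g(\beta)$.

Otherwise both intervals contain $[z_1,z_2]$. Cancelling this part and reflecting the negative half-line gives $D(f)=\int_0^\infty Nf$, where

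$$N=\mathbf 1_{(z_2,\,z_1+g(\alpha))}-\mathbf 1_{((z_2-g(\beta))^+,\,z_1)}-\mathbf 1_{(0,\,(g(\beta)-z_2)^+)} .$$

Let $z_0=\max\{z_2,\,g(\beta)-z_2\}$. Then $N\le0$ below $z_0$ and $N\ge0$ above it. Since $f/\phi$ is nondecreasing,

$$D(f)\ge\frac{f(z_0)}{\phi(z_0)}D(\phi)\ge0 .\qquad∎$$

### A.3 Proof of Proposition 2

We use the original units. From (2), $g_k(t)\sim k/t$ and $g_k'(t)\sim-k/t^2$ as $t\to\infty$. Hence $\pi_k(y)=y+\sigma^2\gamma_\sigma(y)$, where $\gamma_\sigma(y)\to k/y$ in $C^1$ near $\theta$.

Restricting $Y$ to a small fixed neighborhood of $\theta$ changes the gain and $\mathbb E(Y-\theta)$ by $O(v^{5/2})$. On that neighborhood,

$$R_\theta(\pi_k(Y))-R_\theta(Y)=\sigma^2\gamma_\sigma(Y)R_\theta'(Y)+\tfrac12\sigma^4\gamma_\sigma(Y)^2R_\theta''(Y)+o(\sigma^4).$$

Put $z=Y-\theta$, and evaluate $R'',R'''$ at $\theta$. Then

$$\gamma_\sigma(Y)R_\theta'(Y)=\gamma_\sigma(\theta)R''z+\Big(-\frac{kR''}{\theta^2}+\frac{kR'''}{2\theta}+\varepsilon\Big)z^2,$$

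where $\varepsilon$ is bounded and tends to $0$ as $(\sigma,z)\to0$. The moment condition makes $z^2/v$ uniformly integrable. Taking expectations gives

$$\Delta=\frac{|R''|}{\theta^2}\Big[k\sigma^2v\Big(1-\frac C2\Big)-\frac{k^2\sigma^4}{2}\Big]+o(v^2).\qquad∎$$

### A.4 Proofs of Theorems 2 and 3

Theorem 2(a) follows from Theorem 1 and Proposition 2. The other statements rest on the next lemma.

**Lemma 2** *Let $\delta$ dominate PTO in distribution for a scale reward. There is a nonincreasing function $g$ with $0\le g\le g_2$ such that, for $t,\theta>0$,*

$$P_\theta(\delta\le t)\ \begin{cases}\ge\Phi(t-g(t)-\theta),&t\le\theta,\\ \le\Phi(t-g(t)-\theta),&t\ge\theta.\end{cases} \tag{8}$$

*Proof.* Define $L(t)\in[-\infty,\infty]$ by $\Phi(L(t)-t)=P_t(\delta\le t)$, and put $g(t)=t-L(t)$. The tests $\{\delta\le t\}$ and $\{Y\le L(t)\}$ have the same size at parameter $t$. The Neyman–Pearson lemma then gives (8).

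For $t<t'$, we have $P_{t'}(\delta\le t')\ge P_{t'}(\delta\le t)\ge\Phi(L(t)-t')$. So $L$ is nondecreasing.

There are level intervals with $\alpha<\theta<\beta$ that shrink to $\theta$. For these, dominance and (8) give

$$\Phi(L(\beta)-\theta)-\Phi(L(\alpha-)-\theta)\ge\Phi(\beta-\theta)-\Phi(\alpha-\theta)>0 .$$

If $L$ were infinite somewhere, it would be constant on an open interval, contradicting this inequality. So $L$ is finite.

At a point of differentiability of $L$, divide by $\beta-\alpha$ and pass to the limit. This gives $L'\phi(g)\ge\phi(0)$, that is,

$$g'\le1-e^{g^2/2}\quad\text{almost everywhere}.$$

The increment of a nondecreasing function is at least the integral of its derivative. Since $L'\ge1$, it follows that $g$ is nonincreasing.

If $g(t)>0$, then $T\circ g$ is positive and nondecreasing on $(0,t]$, with derivative at least $1$ almost everywhere. So $T(g(t))\ge t$, which means $g(t)\le g_2(t)$.

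If $g(t)<0$, then $T\circ(-g)$ is positive and nonincreasing on $[t,\infty)$, with derivative at most $-1$ almost everywhere. This is impossible. ∎

Theorem 3(a) is immediate from (8) and $g\le g_2$.

For the remaining parts, put $J_g(t)=\int_0^{g(t)}\phi(z-u)\,du$. By (8), every level interval satisfies

$$0\le P_\theta(\delta\in I)-P_\theta(Y\in I)\le J_g(\alpha-)-J_g(\beta), \tag{9}$$

with $J_g(0-)=\Phi(-\theta)$ and $J_g(\infty)=0$. Note that $J_g(\alpha-)\le\Phi(\alpha-\theta)$.

**Theorem 2(b).** If asymmetry fails, some level interval of $r$ has endpoints $u_1,u_2$ with $1-u_1>u_2-1>0$. For large $\theta$, we have $g(u_2\theta)\le2/\theta\le(u_2-1)\theta$. So (9) gives

$$g(u_2\theta)\,\phi((u_2-1)\theta)\le J_g(u_2\theta)\le\Phi(-(1-u_1)\theta).$$

Thus $g(t)\le e^{-ct^2}$ for $t\ge t_0$, where $c>0$ and $t_0$ depend only on $r$.

For any level interval, the right side of (9) is at most $\Phi(-\theta/2)$ if $\alpha\le\theta/2$, and at most $g(\theta/2)$ otherwise. Integrating over levels $x\in(0,R_\theta(\theta))$ proves the bound for large $\theta$. Enlarging $c_1$ covers all $\theta$. ∎

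**Theorem 3(b).** We may take $h=1$. Integrate (9) over the levels of $r$. Levels bounded away from the maximum contribute an exponentially small upper bound. For the others, a change of variables gives

$$\Delta(\theta)\le\int_{t/\theta\in U}\frac{r'(t/\theta)}{\theta}J_g(t)\,dt+o(\theta^{-4}),$$

where $U$ is a small fixed level interval around $1$.

Write $g(t)=k(t)/t$, so that $0\le k\le2$, and set $k=0$ on $(-\infty,0]$. On the range of integration,

$$J_g(t)=\phi(z)\Big[\frac{k(t)}{\theta}+\frac{z}{\theta^2}\Big(\frac{k(t)^2}{2}-k(t)\Big)+O\Big(\frac{(1+z^2)e^{|z|}}{\theta^3}\Big)\Big],$$

$$r'(t/\theta)=-|r''(1)|\Big[\frac z\theta+\big(C+\varepsilon(z/\theta)\big)\frac{z^2}{2\theta^2}\Big],$$

where $\varepsilon$ is bounded and tends to $0$ at $0$. Let $Z$ be standard normal and $k=k(\theta+Z)$. Multiplying the expansions gives, uniformly over policies,

$$\Gamma(\theta)\le-\theta\,\mathbb E[Zk]+\mathbb E\Big[Z^2\,\frac{k(2-C-k)}2\Big]+o(1).$$

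Since $C\le-2$, the quadratic is maximized over $[0,2]$ at $k=2$. So the second term is at most $-C$.

The first term equals $-\theta\bar k'(\theta)$, where $\bar k(\theta)=\mathbb E\,k(\theta+Z)\in[0,2]$. Its average against $d\theta/\theta$ on $[\theta_1,\theta_2]$ is at most $2/\log(\theta_2/\theta_1)$. ∎

### A.5 Dominance in Theorem 4

**Step 1: properties of $\xi$.** Put $c=\cos\psi$ and $X=\xi\sin\psi$. Differentiating (3) gives

$$\xi'=-\frac{c^{\nu-1}(1-X)}{1-c^\nu}. \tag{10}$$

Using $\sin\psi\le\sin w$ under the integral in (3), we get

$$X\le1-(1-c^\nu)^{1/\nu}<c^\nu .$$

Hence $\xi'<0$, and

$$\Big(\frac\xi c\Big)'=\frac{X-c^\nu}{c^2(1-c^\nu)}<0 .$$

Both $\xi$ and $\xi/c$ tend to $0$ at $\pi/2$, by the bound on $X$. Both tend to $\infty$ at $0$, as one sees by restricting the integral in (3) to $[\psi,2\psi]$. So (4) is well defined, and $\delta_\nu=S\xi/c>\max(Y,0)$.

Equation (10) also gives

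$$X'=\cot\psi\,\big[X-b(1-X)\big],\qquad b=\frac{c^{-2}-1}{c^{-\nu}-1}.$$

Since $x\mapsto x^{\nu/2}$ is convex, $b$ is nonincreasing in $\psi$ and at most $2/\nu$. If $X>b/(1+b)$ at some point, then $X$ would increase from there on, contradicting $X\to0$. Therefore $X\le b/(1+b)$ everywhere, and

$$X\text{ is nonincreasing in }\psi,\qquad X\le\frac{2}{\nu+2}. \tag{11}$$

**Step 2: the density of $\delta_\nu$.** Parametrize the values of $(Y,S)$ by

$$(y,s)=\rho\,(\xi-\sin\psi,\ \cos\psi),\qquad\rho>0 .$$

Then $\delta_\nu$ takes the value $t=\rho\xi$. By (10), the Jacobian of $(\rho,\psi)\mapsto(y,s)$ is

$$\rho(1-X-c\xi')=\frac{\rho(1-X)}{1-c^\nu}.$$

Consequently,

$$s^{\nu-1}\,dy\,ds=\rho^\nu|\xi'|\,d\rho\,d\psi=\rho^{\nu-1}\,d\rho\,dt .$$

Let $g(t,\rho)=t-y=\rho\sin\psi$. Then $(y-\theta)^2+s^2=z^2+\rho^2-2zg$. The density of $\delta_\nu$ is therefore

$$\phi(z)\,\mathbb E\,e^{zg(t,\rho)},\qquad \rho\sim\chi_\nu .$$

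This is the second identity in (6), with $A_t(u)=P(g(t,\rho)>u)$.

**Step 3: the conditions of Lemma 1.** On the curve $\{\delta_\nu=t\}$, both $u=t-y=t\sin\psi/\xi$ and $s=tc/\xi$ increase from $0$ to $\infty$ with $\psi$. Write the curve as $s=s_t(u)$.

For fixed $y=t-u$, the value of $\delta_\nu$ tends to $y^+<t$ as $s\to0$ and to $\infty$ as $s\to\infty$. It equals $t$ only at $s_t(u)$. So $\delta_\nu>t$ exactly when $s>s_t(u)$.

With $G(x)=P(\chi_\nu^2>x)$, both identities in (6) now hold for

$$A_t(u)=G\big(u^2+s_t(u)^2\big),\qquad B_t(u)=e^{-u^2/2}\,G\big(s_t(u)^2\big). \tag{12}$$

For condition (i), let

$$Q(x)=e^{x/2}G(x)\ \propto\int_0^\infty(x+w)^{\nu/2-1}e^{-w/2}\,dw .$$

As $\nu\ge2$, the integrand is nondecreasing and log-convex as a function of $\log x$. Hence $\log Q(e^\lambda)$ is nondecreasing and convex in $\lambda$. Now

$$A_t/B_t=Q(s^2\sec^2\psi)/Q(s^2),$$

and both $s$ and $\sec\psi$ increase with $u$. This proves (i).

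For condition (ii), fix $\rho$. Then $\psi$ decreases in $t$, so $tg(t,\rho)=\rho^2X$ is nondecreasing in $t$ by (11). The same follows for $t\int A_t=\mathbb E[tg]$.

For fixed $u$, the angle $\psi$ again decreases in $t$. So $s_t(u)=u\cot\psi$ increases, and $B_t(u)$ decreases. Lemma 1 applies. ∎

### A.6 Dominance in Theorem 5

The variable $W$ is independent of $(Y,S)$. Rescale $W$ to unit variance and write $\mathbb EW=m\theta$. Revenue level sets are symmetric about the optimal price, so it suffices to show that for every $b>0$,

$$P\big(|W/\delta_\nu-m|\le b\big)\ \ge\ P\big(|W/Y-m|\le b,\ Y>0\big). \tag{13}$$

Replacing $W$ by $-W$ if necessary, assume $m\ge0$. If $b\ge m$, the event $\{(m-b)t\le W\le(m+b)t\}$ grows with $t>0$. Then (13) follows from $\delta_\nu>Y$.

Let $b<m$. Conditioning on $W$ and using (5), the difference in (13) equals $V(m+b)-V(m-b)$, where

$$V(\mu)=\mathbb E[J(W/\mu);\,W>0]=\mu\int_0^\infty J(t)\phi(\mu t-m\theta)\,dt .$$

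Let $\langle\cdot\rangle$ denote the mean under the density on $(0,\infty)$ proportional to the last integrand. Differentiating the first expression for $V$ gives

$$\Lambda:=\mu V'(\mu)/V(\mu)=\langle tH\rangle .$$

The two inequalities in (7) yield

$$\Lambda\ge\theta\langle H\rangle,\qquad\Lambda\ge\kappa\langle z\rangle .$$

The derivative of $J(t)\phi(\mu t-m\theta)$ integrates over $(0,\infty)$ to $-J(0)\phi(m\theta)\le0$. Equivalently,

$$\langle H\rangle+\mu^2\langle z\rangle\ge\mu\theta(m-\mu).$$

Combining these three inequalities, we obtain

$$(\log V)'(\mu)\ \ge\ \frac{\theta(m-\mu)}{1/\theta+\mu^2/\kappa}.$$

The denominator increases with $\mu>0$, and $\kappa$ does not depend on $\mu$. So the right side has a positive integral over $[m-b,m+b]$, and $V(m+b)>V(m-b)$. ∎

### A.7 The Gains in Theorems 4 and 5

**Expansion of $J$.** Keep $\sigma=1$ and let $\theta\to\infty$. All estimates are uniform in $\nu\ge2$.

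Since $Q$ is nondecreasing and $G$ is nonincreasing, (12) gives $0\le A_t-B_t\le u^2A_t/2$. By (11),

$$g(t,\rho)\le\frac{2\rho^2}{(\nu+2)t}.$$

Put $F(t)=J(t)/\phi(z)$. By (6), for $|z|\le\theta/10$,

$$|F'(t)|=|z|\int e^{uz}(A_t-B_t)\,du\le|z|\,\mathbb E\big[g^3e^{|z|g}\big]=O(|z|\theta^{-3}).$$

Similarly,

$$F(\theta)=\mathbb E\,g(\theta,\rho)+O(\theta^{-3})=\mathbb E[\rho^2X]/\theta+O(\theta^{-3}).$$

At $t=\theta$, we have $\sin\psi=X\rho/\theta$, so $\nu\psi^2\to0$ in probability by (11). For fixed $N>1$, restrict the integral in (3) to $[\psi,N\psi]$. There $\cos^{\nu-1}w\to1$ and $1-\cos^\nu w\sim\nu w^2/2$. This gives

$$X\ge(1+o(1))\,\frac{2}{\nu+2}\,\big(1-N^{-1-2/\nu}\big).$$

Together with (11) and the uniform integrability of $\rho^2/\nu$, this shows $\mathbb E[\rho^2X]=k_\nu+o(1)$, where $k_\nu=2\nu/(\nu+2)$.

Return to the original units, with $\theta$ fixed and $\sigma\to0$. For $|z|\le\theta/10$, we have shown

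$$J(t)=\frac\sigma\theta\,\phi(z/\sigma)\,\big[k_\nu+o(1)+O(z^2)\big], \tag{14}$$

where the $o(1)$ term does not depend on $t$. In particular, both $Y$ and $\delta_\nu$ leave any fixed neighborhood of $\theta$ with exponentially small probability.

**Expected rewards.** At a cost of $o(\sigma^4)$, we may therefore replace a bounded reward by a $C^3$ function $\Psi$ that agrees with it near $\theta$ and is supported in $|z|<\theta/10$. Integration by parts and (14) give

$$\mathbb E\Psi(\delta_\nu)-\mathbb E\Psi(Y)=\int J\Psi'=\frac{\sigma^2}{\theta}\Big[(k_\nu+o(1))\,\mathbb E\Psi'(Y)+O\big(\mathbb E[(Y-\theta)^2|\Psi'(Y)|]\big)\Big].$$

In Theorem 4, $\mathbb E\Psi'(Y)=\sigma^2R_\theta'''(\theta)/2+o(\sigma^2)$, and the last term in the bracket is $O(\sigma^3)$. This gives $\Gamma=-Ck_\nu/2+o(1)$.

In Theorem 5, put $m=a/\theta-\bar p$ and average the revenue over $W$. For $t$ near $\theta$, truncation at zero has an exponentially small effect. So near $\theta$ we may take

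$$\Psi(t)=\frac{a^2}{4\theta}-\frac\theta4\cdot\frac{\operatorname{Var}W+m^2z^2}{t^2}.$$

Then

$$\mathbb E\Psi'(Y)=\frac{\operatorname{Var}W+3m^2\sigma^2}{2\theta^2}+o(\sigma^2),$$

and the last term in the bracket is again $O(\sigma^3)$. Substitution gives the stated gain. ∎
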